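\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wh}{\widehat w_p}
\newcommand{\ws}{w^\star}
\newcommand{\rs}{r_\star}

\title{A short proof of a corrected $\ell_r$ norm scaling law for overparameterized linear regression under $\ell_p$ bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear regression with $n$ samples, $d$ isotropic Gaussian features and $d/n\to\kappa\in(1,\infty)$, Zhang and Louis (2025) stated closed-form laws for the $\ell_r$ norms of the minimum-$\ell_p$ interpolator $\wh$, $p\in(1,2]$. Their theorem is false as stated, for every $p<2$: a single spike with unit label noise is a counterexample. We prove a corrected law under weaker hypotheses. For every signal $\ws$ and noise level $\sigma$, with exponentially small failure probability and for all $r\in[1,2]$,
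\[
\|\wh\|_r\asymp\|\ws\|_r+n^{\frac1r-\frac1{\rs}}\|\ws\|_{\rs}+\sigma n^{\frac1r-\frac12},
\qquad \rs=2(p-1).
\]
The proof consists of one elementary lemma on random subspaces and three short deterministic steps. It also determines the estimation error up to constants. We recover the threshold $\rs$ and the predicted exponents for noiseless single-spike and flat targets, and show that any fixed amount of noise removes the plateau for $r<2$.
\end{abstract}

\section{Introduction}

Parameter norms are widely used to measure the complexity of models that fit their training data exactly. The norm that is reported need not be the norm that selected the model. This leads to a question about the simplest such models: how large is the $\ell_r$ norm of the linear interpolator of least $\ell_p$ norm, and how does it change with the sample size?

\citet{ZL} posed this question and identified the threshold $\rs=2(p-1)$. Their Theorem~3.1 asserts that, beyond a transition size $n_\star$, norms with $r>\rs$ level off and norms with $r<\rs$ grow as a power of $n$. Their argument compares the dual optimizer with the best multiple of the label vector. That comparison fails, and so does the theorem. \emph{We therefore do not prove their statement as printed.} We disprove it, and then determine the same quantity, up to constants, in every case allowed by its hypotheses.

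\medskip
\noindent\textit{Our contributions:}
\begin{enumerate}[leftmargin=*]
\item \textbf{A corrected law with a short proof.} Theorem~\ref{thm:main} gives matching upper and lower bounds for all $r\in[1,2]$, with no assumption on the signal or the noise level. Its complete proof is in Appendices~\ref{app:lemma} and~\ref{app:main}.
\item \textbf{A counterexample to the earlier statement.} Proposition~\ref{prop:counter} exhibits polynomial growth where a plateau was claimed. Its proof is independent of our other results.
\item \textbf{Recovery of the valid predictions.} We prove the earlier ray-scale estimate and the case $p=2$. We also give necessary and sufficient conditions for the earlier bulk-dominated formula, and for the spike-dominated formula on flat targets with $\sigma\le\|\ws\|_2$.
\end{enumerate}

\paragraph{Implications for practice.}
When features and samples grow in proportion and labels are noisy, a plateau in an $\ell_r$ norm with $r<2$ is temporary. It ends once the cost of fitting the noise exceeds the norm of the signal.

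\section{Related work}

The closest work is \citet{ZL}. The question, the threshold $\rs$ and the exponents $\frac1r-\frac1{\rs}$ and $\frac1r-\frac12$ all appear there. We know of no other proof or correction of their theorem.

\paragraph{The cost of interpolating noise.}
The least norm needed to fit pure noise is central to the risk bounds of \citet{Koehler}, \citet{Chinot} and \citet{Donhauser}. For fixed $p\in(1,2]$ it has order $\sigma\sqrt n\,d^{1/p-1}$; see, for example, \citet[Section~2.4]{KP}. Our noise term is this known quantity, and our counterexample adapts the usual duality lower bound for it.

\paragraph{Proportional asymptotics.}
\citet{Weng} study the limiting risk of $\ell_p$-penalized regression, and the signal's moment of order $2(p-1)$ appears in their low-noise expansions. \citet{Kur} describe the minimum-$\ell_p$ interpolator by fixed-point equations when the empirical law of the signal converges. Such results give exact constants. Ours gives only orders of magnitude, but is explicit and uniform in the signal, so it also covers errors that tend to zero.

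\paragraph{Proof techniques.}
On a random subspace of proportional codimension, the normalized $\ell_1$ and $\ell_2$ norms are equivalent \citep{Kashin,Szarek}. Lemma~\ref{lem:kashin} is this theorem with a fixed translation added. We prove it by the standard combination of a small-ball bound and a net, as in \citet{LPRTV}. Using the geometry of $\ker X$ to control a minimizer, and treating noise through a preimage of small norm, are familiar from $\ell_1$ recovery \citep{KT,Woj}. Banach space methods have been applied to minimum-norm interpolation by \citet{KB}, \citet{KP} and \citet{Adamczak}. Our addition is to combine the translated lemma with the H\"older continuity of the gradient of $\|w\|_p^p$. The proof of Theorem~\ref{thm:main} needs no dual program, splitting of coordinates, decoupling, sub-Weibull concentration or min--max reduction.

\section{The family of norms of the minimum-$\ell_p$ interpolator}

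\paragraph{Data and settings.}
Fix $p\in(1,2]$, and put $q=p/(p-1)$ and $\rs=2(p-1)$, so that $1/\rs=(q-1)/2$. Let $X\in\R^{n\times d}$ have independent $\mathcal N(0,1)$ entries and let $\xi\sim\mathcal N(0,\sigma^2I_n)$ be independent of $X$. Define
\[
Y=X\ws+\xi,\qquad \wh=\operatorname*{arg\,min}\{\|w\|_p: Xw=Y\}.
\]
The deterministic parameters $\ws\in\R^d$ and $\sigma\ge0$ may depend on $n$ in any way. We write $\|x\|_t=(\sum_j|x_j|^t)^{1/t}$ for every $t>0$, including $t<1$. Throughout, $d/n\to\kappa\in(1,\infty)$ and $n$ is large. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(p,\kappa)$.

\subsection{Main theorem}

\begin{theorem}[Corrected $\ell_r$ scaling]\label{thm:main}
With probability at least $1-Ce^{-cn}$, simultaneously for all $r\in[1,2]$,
\begin{equation}\label{eq:norm}
\|\wh\|_r\;\asymp\;
\underbrace{\|\ws\|_r}_{\text{signal}}
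+\underbrace{n^{\frac1r-\frac1{\rs}}\|\ws\|_{\rs}}_{\text{leakage}}
+\underbrace{\sigma\,n^{\frac1r-\frac12}}_{\text{noise}}.
\end{equation}
On the same event,
\begin{equation}\label{eq:error}
\|\wh-\ws\|_2\;\asymp\;n^{\frac12-\frac1{\rs}}\|\ws\|_{\rs}+\sigma.
\end{equation}
\end{theorem}

\begin{remark}[Origin of the threshold]
The gradient of $\frac1p\|w\|_p^p$ is $\phi(w)=(\operatorname{sgn}(w_j)|w_j|^{p-1})_j$, and $\|\phi(w)\|_2=\|w\|_{\rs}^{p-1}$. The exponent $\rs$ enters through the Euclidean length of this gradient at the signal.
\end{remark}

\begin{proof}[Proof sketch]
The error $h=\wh-\ws$ lies in a uniformly random subspace. Vectors in such a subspace are spread over many coordinates and cannot cancel a vector fixed in advance. Hence $\|\wh\|_r\asymp\|\ws\|_r+n^{1/r-1/2}\|h\|_2$, and it remains to prove \eqref{eq:error}. Optimality puts $\phi(\wh)$ in the row space of $X$. The fixed vector $\phi(\ws)$ is far from that space, which bounds $h$ from below. Pairing $\phi(\wh)$ with the kernel component of $h$ gives zero, which bounds $h$ from above. Appendix~\ref{app} contains the full proof.
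\end{proof}

\subsection{Comparison with the earlier statement}\label{sec:compare}

Let $s=\|\ws\|_0$, $W_q=\|\ws\|_q^q$ and $\tau^2=\|\ws\|_2^2+\sigma^2>0$. \citet{ZL} take $r\in[1,p]$ and also assume $\kappa_{\rm bulk}=\liminf(d-s)/n>0$. Whenever we discuss their formulas, we adopt these assumptions and let constants depend on $\kappa_{\rm bulk}$ too.\footnote{Their constants depend on $(p,r,\kappa_{\rm bulk})$. If $s=o(n)$, then $\kappa_{\rm bulk}=\kappa$. In general some dependence on $\kappa$ is necessary, since with noisy labels the minimum-$\ell_2$ interpolator diverges as $\kappa\downarrow1$ \citep{Hastie}.} Using $s\lesssim d-s\asymp n$ to absorb dominated terms, their theorem asserts that, with high probability,
\begin{gather}
t_\star^{q-1}:=\frac{\|Y\|_2^2}{\|X^\top Y\|_q^q}\asymp\frac{\tau^2n}{n^qW_q+\tau^qn^{1+q/2}},\tag{R}\label{R}\\
\|\wh\|_r\asymp t_\star^{q-1}\max\Big\{n^{q-1}\|\ws\|_{(q-1)r}^{q-1},\ n^{1/r}(\tau\sqrt n)^{q-1},\ s^{1/\rs}(\tau\sqrt n)^{q-1}\Big\}.\tag{U}\label{U}
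\end{gather}
For $p<2$ and $n_\star\asymp(\tau^q/W_q)^{2/(q-2)}$, it also asserts the spike- and bulk-dominated laws
\begin{align}
n\gg n_\star:\quad&\|\wh\|_r\asymp
\begin{cases}
\tau^{q+1}W_q^{-1}\,n^{\frac1r-\frac1{\rs}},&r\le\rs,\\
\tau^2W_q^{-1}\|\ws\|_{(q-1)r}^{q-1},&r>\rs,
\end{cases}\tag{S}\label{S}\\
n\ll n_\star:\quad&\|\wh\|_r\asymp\max\Big\{\tau n^{\frac1r-\frac12},\ \tau^{2-q}\|\ws\|_{(q-1)r}^{q-1}n^{\frac q2-1},\ \tau s^{1/\rs}n^{-\frac12}\Big\}.\tag{B}\label{B}
\end{align}

\begin{proposition}[Counterexample]\label{prop:counter}
Let $1<p<2$, $r=p$, $d=2n$, $\ws=e_1$ and $\sigma=1$. Then $n\gg n_\star$. With probability tending to one, the right sides of \eqref{U} and \eqref{S} are $O(1)$, while every solution of $Xw=Y$ has $\|w\|_p\gtrsim n^{1/p-1/2}$.
\end{proposition}

\begin{proof}
Here $s=W_q=1$ and $\tau^2=2$, and $r=p>\rs$. So $n_\star$ and the right side of \eqref{S} are constants. Let $X_1$ be the first column of $X$. By the law of large numbers,
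\[
t_\star^{q-1}\le\|Y\|_2^2/|\langle X_1,Y\rangle|^q\lesssim n^{1-q}.
\]
The three terms of \eqref{U} are therefore $O(1)$, $O(n^{1/p-1/\rs})$ and $O(n^{-1/\rs})$, and all are bounded.

Let $\lambda$ be the orthogonal projection of $\xi$ onto $X_1^\perp$. It is independent of the other columns, so $X^\top\lambda=\|\lambda\|_2\,(0,g)$ with $g\sim\mathcal N(0,I_{d-1})$. If $Xw=Y$, H\"older's inequality gives
\[
\|\lambda\|_2^2=\langle\lambda,Y\rangle=\langle X^\top\lambda,w\rangle\le\|\lambda\|_2\|g\|_q\|w\|_p .
\]
Since $\|\lambda\|_2^2\sim\chi^2_{n-1}$, the law of large numbers yields $\|w\|_p\ge\|\lambda\|_2/\|g\|_q\gtrsim n^{1/2-1/q}=n^{1/p-1/2}$.
\end{proof}

\begin{remark}[The step that fails]
The lemma ``Ray controls'' in Appendix~A of \citet{ZL} claims $\|\lambda^\star\|_2\lesssim t_\star\|Y\|_2$ for the dual optimizer $\lambda^\star$. Its proof bounds both $\|\lambda^\star\|_2^{q-1}$ and $(t_\star\|Y\|_2)^{q-1}$ from above by $C\|Y\|_2/(d-s)$. The conclusion would need a matching lower bound on the second quantity, which is false when $n\gg n_\star$.
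\end{remark}

\begin{proposition}[Valid parts of the earlier statement]\label{prop:valid}
Fix $\gamma>0$. For large $n$, with probability at least $1-Ce^{-cn}-d^{-\gamma}$:
\begin{enumerate}[label=(\roman*)]
\item The estimate \eqref{R} holds.
\item If $p=2$, then \eqref{U} holds.
\item If $p<2$ and $n\ll n_\star$, then $\|\wh\|_r\asymp\tau n^{1/r-1/2}$. In this regime \eqref{U} and \eqref{B} hold if and only if $s\lesssim n^{\rs/r}$, a condition that is automatic for $r\le\rs$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:valid}. The next section treats \eqref{S}.

\section{Corollaries for canonical targets}

Both corollaries follow by substitution in \eqref{eq:norm}, and hold on the event of Theorem~\ref{thm:main}. In comparisons with \eqref{S} we take $p<2$.

\subsection{Single spike}

\begin{corollary}[Single spike]
If $\ws=e_1$, then $\|\wh\|_r\asymp1+n^{\frac1r-\frac1{\rs}}+\sigma n^{\frac1r-\frac12}$ for all $r\in[1,2]$.
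\end{corollary}

\paragraph{Interpretation.}
For $\sigma=0$ this is the prediction of \citet{ZL}: bounded norms for $r\ge\rs$, and growth with exponent $\frac1r-\frac1{\rs}$ below the threshold. For fixed $\sigma>0$ the noise term dominates, and the exponent is $\frac1r-\frac12$ for every $p$.

\subsection{Flat support}

\begin{corollary}[Flat support]
If $\ws$ has $s$ nonzero entries, each of modulus $a$, then for all $r\in[1,2]$,
\begin{equation}\label{eq:flat}
\|\wh\|_r\asymp\sigma n^{\frac1r-\frac12}+
\begin{cases}
a\,s^{1/\rs}\,n^{\frac1r-\frac1{\rs}},&r\le\rs,\\
a\,s^{1/r},&r>\rs.
\end{cases}
\end{equation}
\end{corollary}

Indeed, the signal and leakage terms are $an^{1/r}(s/n)^{1/r}$ and $an^{1/r}(s/n)^{1/\rs}$, and $s\lesssim n$.

\paragraph{Interpretation.}
Suppose $\sigma\le a\sqrt s$. Then $\tau\asymp a\sqrt s$, $W_q=sa^q$ and $n_\star\asymp s$, and the right side of \eqref{S} has the order of the second summand in \eqref{eq:flat}. Thus \eqref{S} is correct for these targets if and only if
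\[
\sigma\lesssim a\sqrt n\,(s/n)^{1/\max\{r,\rs\}}.
\]

\paragraph{Comparison across targets.}
For targets that are not flat, \eqref{U} and \eqref{S} can fail even when $\sigma=0$. Let $\ws$ have one entry equal to $1$, a further $m=\lfloor\log n\rfloor$ entries equal to $m^{-1/2}$, and zeros elsewhere. Then $\tau^2=2$ and $1\le W_q\le2$. At $r=p<2$ we have $(q-1)r=q$, so by \eqref{R} both formulas predict a bounded norm. But \eqref{eq:norm} gives $\|\wh\|_p\gtrsim\|\ws\|_p\ge m^{1/p-1/2}\to\infty$. Adding a noise term to the earlier formulas would therefore not repair them.

\section{Conclusion and discussion}

In the proportional regime, the $\ell_r$ norm of the minimum-$\ell_p$ interpolator is comparable to the norm of the signal plus the norm of a well-spread error. The size of that error is set by $\sigma$ and $\|\ws\|_{\rs}$. This explains the threshold found by \citet{ZL} and shows when noise hides it.

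\paragraph{Scope and limitations.}
Our proof uses rotation invariance, and its constants are not uniform as $p\downarrow1$, $\kappa\downarrow1$ or $\kappa\to\infty$. We make no claim about $d/n\to\infty$, which \citet{ZL} discuss in a remark, or about diagonal linear networks. Nor do we dispute their experiments, which vary $n$ at fixed $d=50{,}000$. For example, at $p=3/2$ and $\sigma=0.1$ the noise cost $\sigma\sqrt n\,d^{1/p-1}$ stays below $1$ for all $n\le d$, so it need not disturb a plateau in that range.

\appendix
\section{Minimum-$\ell_p$ interpolator with arbitrary ground truth}\label{app}

For $x\in\R^d$ and $t>0$ we use the normalization
\[
|x|_t=d^{-1/t}\|x\|_t.
\]
By Jensen's inequality, $|x|_t$ is nondecreasing in $t$. Also $|x+y|_{\rs}\lesssim|x|_{\rs}+|y|_{\rs}$, even if $\rs<1$, because $|a+b|^t\le2^t(|a|^t+|b|^t)$ for real $a,b$.

The proof of Theorem~\ref{thm:main} quotes two textbook facts.
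\begin{enumerate}[label=(F\arabic*)]
\item If $k\le N$ and $u>0$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$ \citep[Theorem~II.13]{DS}. The case $k=1$ controls the length of a Gaussian vector.
\item The unit sphere $\mathbb S^{k-1}$ has a Euclidean $\varepsilon$-net of at most $(1+2/\varepsilon)^k$ points \citep[Corollary~4.2.13]{Ver}.
\end{enumerate}

\subsection{Key lemma}\label{app:lemma}

\begin{lemma}[Kashin's theorem with a translation]\label{lem:kashin}
Fix $\delta\in(0,1)$ and $v\in\R^d$. Let $V\subset\R^d$ be a uniformly random subspace of dimension $k\ge1$, where $k+1\le(1-\delta)d$. There is $c_\delta>0$, depending only on $\delta$, such that with probability at least $1-3e^{-d/2}$,
\[
c_\delta\big(|v|_t+|x|_2\big)\le|v+x|_t\le|v|_t+|x|_2
\qquad\text{for all }x\in V,\ t\in[1,2].
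\]
\end{lemma}

\begin{proof}
The upper bound is the triangle inequality together with $|x|_t\le|x|_2$. For the lower bound, realize $V$ as the range of a $d\times k$ standard Gaussian matrix $G$. By (F1), with probability at least $1-2e^{-d/2}$,
\begin{equation}\label{eq:op}
|Gy|_1\le|Gy|_2\le3\|y\|_2\qquad\text{for all }y\in\R^k.
\end{equation}
For a fixed unit vector $y$, the density of $Gy$ is at most $(2\pi)^{-d/2}$. A ball of radius $\eta$ for $|\cdot|_1$ has volume $(2\eta d)^d/d!\le(2e\eta)^d$. Hence
\[
\PP\big(|u+Gy|_1\le\eta\big)\le(3\eta)^d\qquad\text{for each fixed }u\in\R^d.
\]
Set $\varepsilon=(75e)^{-1/\delta}$. Take a Euclidean $\varepsilon$-net of $\mathbb S^{k-1}$ with at most $(5/\varepsilon)^k$ points. Take also an $\varepsilon$-net, for $|\cdot|_1$, of the segment $\{u\in\R v:|u|_1\le4\}$, with at most $5/\varepsilon$ points. Outside an event of probability at most
\[
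(5/\varepsilon)^{k+1}(15\varepsilon)^d\le(75\varepsilon^\delta)^d=e^{-d},
\]
every pair $(y',u')$ of net points satisfies $|u'+Gy'|_1>5\varepsilon$. Assume this and \eqref{eq:op}.

Then $|u+Gy|_1>\varepsilon$ for all $u\in\R v$ and $y\in\mathbb S^{k-1}$. Indeed, a pair violating this has $|u|_1\le\varepsilon+3\le4$, and its nearest net points satisfy $|u'+Gy'|_1\le\varepsilon+\varepsilon+3\varepsilon$, a contradiction. By homogeneity, every $x=Gy\in V$ now satisfies
\[
|v+x|_t\ge|v+x|_1\ge\varepsilon\|y\|_2\ge\tfrac\varepsilon3|x|_2.
\]
Therefore $|v|_t+|x|_2\le|v+x|_t+2|x|_2\le(1+6/\varepsilon)|v+x|_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Almost surely $X$ has rank $n$, so $\wh$ exists, and it is unique by strict convexity. Put
\[
E=\{x\in\R^d:Xx\in\R\xi\},\qquad F=(\ker X)^\perp.
\]
Almost surely $\dim F=n$ and $\dim E=d-n+\mathbf 1_{\{\sigma>0\}}$. Each subspace is uniformly distributed, because $(XO,\xi)$ has the law of $(X,\xi)$ for every orthogonal $O$. Apply Lemma~\ref{lem:kashin}, with $\delta=\frac12\min\{1/\kappa,1-1/\kappa\}$, to the three pairs
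\[
(V,v)=(E,\ws),\qquad(F,\phi(\ws)),\qquad(E,0).
\]
By (F1), we may also assume that all singular values of $X$ are $\asymp\sqrt n$ and that $\|\xi\|_2\asymp\sigma\sqrt n$. By a union bound, all of this holds with probability at least $1-Ce^{-cn}$. The rest is deterministic.

The error $h=\wh-\ws$ satisfies $Xh=\xi$, so $h\in E$. Decompose it orthogonally as $h=h_0+h_1$, with $h_0\in\ker X\subset E$ and $h_1\in F$. Since $Xh_1=\xi$, we have $|h_1|_2\asymp\sigma/\sqrt n$.

We use two properties of $\phi(w)=(\operatorname{sgn}(w_j)|w_j|^{p-1})_j$. First, $\phi(\wh)\in F$, since the derivative of $\|\cdot\|_p^p$ at $\wh$ vanishes along $\ker X$. Second,
\begin{equation}\label{eq:holder}
|\phi(x)-\phi(y)|_2\le2|x-y|_{\rs}^{p-1}\qquad(x,y\in\R^d).
\end{equation}
This follows by squaring and averaging the scalar inequality $|\phi(a)-\phi(b)|\le2|a-b|^{p-1}$. For equal signs, that inequality follows from the subadditivity of $t\mapsto t^{p-1}$. For opposite signs, it follows from $|a|,|b|\le|a-b|$.

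\medskip\noindent\emph{Step 1: reduction to the error.} The lemma for $(E,\ws)$, at $x=h$, gives
\begin{equation}\label{eq:reduce}
|\wh|_r\asymp|\ws|_r+|h|_2\qquad\text{for all }r\in[1,2].
\end{equation}

\noindent\emph{Step 2: lower bound on the error.} The lemma for $(F,\phi(\ws))$, at $x=-\phi(\wh)$, together with \eqref{eq:holder} and $\rs\le2$, gives
\[
|\ws|_{\rs}^{p-1}=|\phi(\ws)|_2\lesssim|\phi(\ws)-\phi(\wh)|_2\le2|h|_2^{p-1}.
\]
Since also $|h_1|_2\le|h|_2$, we obtain $|h|_2\gtrsim|\ws|_{\rs}+|h_1|_2$.

\medskip\noindent\emph{Step 3: upper bound on the error.} Use in turn the lemma for $(E,0)$, the orthogonality $h_0\perp\phi(\wh)$, and Cauchy--Schwarz with \eqref{eq:holder}:
\[
|h_0|_2^p\lesssim|h_0|_p^p=\tfrac1d\big\langle h_0,\ \phi(h_0)-\phi(\wh)\big\rangle\le2|h_0|_2\,|\ws+h_1|_{\rs}^{p-1}.
\]
Thus $|h_0|_2\lesssim|\ws+h_1|_{\rs}\lesssim|\ws|_{\rs}+|h_1|_2$, and the same bound follows for $|h|_2$.

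\medskip
Steps 2 and 3 show that $|h|_2\asymp|\ws|_{\rs}+\sigma/\sqrt n$. Multiplying by $\sqrt d$ and using $d\asymp n$ gives \eqref{eq:error}. Substituting in \eqref{eq:reduce} and multiplying by $d^{1/r}$ gives \eqref{eq:norm}.
\end{proof}

\subsection{Recovering the earlier formulas}\label{app:valid}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
(i) By Gaussian regression, $Z=X-Y(\ws)^\top/\tau^2$ is independent of $Y$ and has independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma=I-\ws(\ws)^\top/\tau^2\preceq I$. Thus
\[
X^\top Y=\frac{\|Y\|_2^2}{\tau^2}\,\ws+\|Y\|_2\,g,\qquad g=\frac{Z^\top Y}{\|Y\|_2}\sim\mathcal N(0,\Sigma).
\]
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ \citep[Theorem~5.6]{BLM}. As $q\ge2$, this applies to $\|g\|_q$, whose mean is $\lesssim d^{1/q}$ by Jensen's inequality. So $\|g\|_q\lesssim n^{1/q}$, except with probability $\exp(-d^{2/q}/2)\le d^{-\gamma}$.

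Let $T$ be the complement of the support of $\ws$. Both $g_T$ and $Y/\tau$ are standard Gaussian vectors. By (F1), with probability at least $1-Ce^{-cn}$, we have $\|Y\|_2\asymp\tau\sqrt n$ and $\|g_T\|_q\ge(d-s)^{1/q-1/2}\|g_T\|_2\gtrsim n^{1/q}$. Consequently
\[
\|Y\|_2\|g\|_q\lesssim\tau n^{\frac12+\frac1q}\lesssim\|Y\|_2\|g_T\|_q\le\|X^\top Y\|_q.
\]
The triangle inequality, in both directions, now gives $\|X^\top Y\|_q\asymp n\|\ws\|_q+\tau n^{1/2+1/q}$. This proves \eqref{R}.

\smallskip
(ii) For $p=2$ we have $q=\rs=2$, and \eqref{R} gives $t_\star\asymp1/n$. Since $\|\ws\|_r\lesssim n^{1/r-1/2}\|\ws\|_2$ and $s\lesssim n$, the right sides of \eqref{U} and \eqref{eq:norm} are both $\asymp\tau n^{1/r-1/2}$.

\smallskip
(iii) The condition $n\ll n_\star$ says that $|\ws|_q=o(\tau/\sqrt n)$. Hence $|\ws|_t=o(\tau/\sqrt n)$ for all $t\le q$. Taking $t=2$ shows that $\sigma/\tau\to1$. Taking $t=r$ and $t=\rs$ reduces \eqref{eq:norm} to $\|\wh\|_r\asymp\tau n^{1/r-1/2}$.

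By \eqref{R}, $t_\star^{q-1}\asymp\tau^{2-q}n^{-q/2}$, so the right sides of \eqref{U} and \eqref{B} have the same order. Taking $t=(q-1)r\le q$ shows that the second term of \eqref{B} is negligible compared with the first. The third term is at most a constant times the first exactly when $s\lesssim n^{\rs/r}$.
\end{proof}

\end{document}
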